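\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\J}{{\cal J}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ind}{{\rm ind}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{Necessary and Sufficient Optimality Conditions for Almost All Constrained Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Minimax problems with coupled constraints occur in robust optimization and adversarial learning. Dai and Zhang (2020) defined their local minimax points and derived separate necessary and sufficient conditions under Jacobian uniqueness for the lower-level problem. We shall show that almost every problem admits conditions that are necessary and sufficient at the same time. For arbitrary semialgebraic, or more generally definable, data and almost every linear perturbation of the objective, the local minimax points are finite in number, lie on smooth active manifolds, and are singled out among stationary points by the inertia of one Hessian. If the objective is locally Lipschitz and the feasible set mapping has the Aubin property, then every local minimax point is calm, and the conditions involve only directional derivatives and this Hessian, whose lower-level block may be singular. For smooth problems with inequality or conic constraints and almost any right-hand side, lower-level nondegeneracy and strict complementarity follow from local minimax optimality itself. With coupled equality constraints this holds under a rank condition and can fail without it.

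\vskip 6pt \noindent\textbf{Key words}: constrained minimax optimization, local minimax point, generic optimality conditions, active manifold, calmness, Jacobian uniqueness conditions.
\vskip 6pt \noindent\textbf{AMS subject classification}: 90C30, 90C31, 90C47
\end{abstract}

\section{Introduction}
Robust optimization, adversarial learning and zero-sum Stackelberg games all lead to problems in which a minimizing leader decides first and a maximizing follower responds. Let $\Phi\subset\Re^n$, let $Y:\Phi\rightrightarrows\Re^m$, and let $f$ be a real function on
$$Z=\{z=(x,y):x\in\Phi,\ y\in Y(x)\}\subset\Re^N,\qquad N=n+m.$$
We consider the problem
\begin{equation}\label{P}
\min_{x\in\Phi}\ \max_{y\in Y(x)}f(x,y).
\end{equation}
The standard case is
\begin{equation}\label{NLP}
\Phi=\{x:H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y:h(x,y)=0,\ g(x,y)\le0\}.
\end{equation}
Jin, Netrapalli and Jordan (2020) \cite{JNJ} introduced local minimax points, and Dai and Zhang (2020) \cite{DZ} extended the notion to coupled constraints. We write their definition without the radius function. The two forms agree whenever the maxima in \cite{DZ} are attained.

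\begin{definition}\label{def:lmm}
A point $z^*=(x^*,y^*)\in Z$ is a local minimax point of Problem (\ref{P}) if $y^*$ is a local maximizer of $f(x^*,\cdot)$ on $Y(x^*)$ and, for every $\varepsilon>0$, each $x\in\Phi$ sufficiently close to $x^*$ admits $y\in Y(x)\cap\B_\varepsilon(y^*)$ with $f(x,y)\ge f(z^*)$. It is calm if $y$ can be chosen with $\|y-y^*\|\le\kappa\|x-x^*\|$ for a constant $\kappa$.
\end{definition}

Dai and Zhang \cite{DZ,DZ2} obtained second-order conditions and stability results for (\ref{NLP}) under the Jacobian uniqueness conditions. These require the lower-level problem to satisfy the Karush-Kuhn-Tucker (KKT) conditions, the linear independence constraint qualification (LICQ), strict complementarity and the second-order sufficient condition. Zhang, Poupart and Yu (2022) \cite{ZPY} characterized the local minimax points of unconstrained quadratic games. Jiang and Chen (2023) \cite{JC} treated nonsmooth objectives. Ma, Yao, Ye and Zhang (2023) \cite{MYYZ} introduced calm local minimax points, and Ma and Ye (2025) \cite{MY} extended their theory to coupled constraints. For (\ref{NLP}), the necessary conditions in \cite{MY} assume calmness and a lower-level constraint qualification, while the sufficient ones assume a strong second-order condition at the lower level. Chae, Kim and Kim (2024) \cite{CKK} gave a necessary condition for calm unconstrained points that allows $\nabla^2_{yy}f$ to be singular. Hu and Simchi-Levi (2026) \cite{HS} stressed that it is not sufficient, even if $\nabla^2f$ is nonsingular. Chen, Cui, Kim and Tang (2026) \cite{CCKT} exhibited two games that agree to second order at a point which is a local minimax point of only one of them.

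In minimization, gaps of this kind disappear after almost every linear perturbation. This was shown by Spingarn and Rockafellar (1979) \cite{SR} for nonlinear programs, by Bolte, Daniilidis and Lewis (2011) \cite{BDL} for convex semialgebraic problems, and by Drusvyatskiy, Ioffe and Lewis (2016) \cite{DIL} for general semialgebraic problems. For two-level problems, genericity results allow all of the data to vary. See Fiez, Chasnov and Ratliff (2020) \cite{FCR} for smooth unconstrained games, and Stein and Still (2002) \cite{SS} and G\"unzel, Jongen and Stein (2008) \cite{GJS} for generalized semi-infinite programs, where the lower level is solved globally. Jiang, He, Hong and Zhang (2026) \cite{JHHZ} showed that lower-level regularity at every $x$ is not a prevalent property.

The statement known for minimization, that the usual sufficient conditions are generically necessary, is false here. Every linear perturbation of $f=xy$ has a local minimax point, and Jacobian uniqueness never holds. In this paper we shall find the conditions that do characterize local minimax points when $f$ is replaced by
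$$f_p(z)=f(z)-\langle p,z\rangle,\qquad p=(a,b)\in\Re^n\times\Re^m.$$
For definable data and almost all parameters, we prove the following.
\begin{itemize}
\item Without continuity, closedness or any constraint qualification, there are finitely many local minimax points. They are exactly the lower-level local solutions that satisfy the first-order condition for the leader and an index condition on an active manifold (Theorem \ref{th:1}).
\item Where $f$ is Lipschitz and $Y$ has the Aubin property, every local minimax point is calm. It is characterized by directional derivatives and one Hessian, with no reference to a value function (Theorem \ref{th:2}).
\item For smooth data with perturbed right-hand sides, under a rank condition on the coupled equalities only, lower-level nondegeneracy holds at every local minimax point (Theorem \ref{th:3}). For (\ref{NLP}) this yields an exact test by linear algebra (Corollary \ref{co:1}).
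\end{itemize}

We borrow from \cite{DIL} the passage from a small graph to smooth branches and to active manifolds in the spirit of Lewis \cite{Lewis}. The results of \cite{DIL} can also be applied to the value function over a fixed ball. This gives growth in $x$ with a constant depending on the ball, but no information on $y^*$ or on the follower's responses. Our starting point is instead an envelope formula for the pair $(x,y)$.

\section{Differential of the Perturbed Value Function}
\subsection{Branches of stationary points}
``Definable'' refers to a fixed o-minimal expansion of the real field, and may be read as ``semialgebraic''. Data built from polynomials, $\max$, $\exp$ and $\log$ are also covered. {\em Throughout, $\Phi$, $Z$ and $f$ are definable.} We use the following standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable data are definable. Definable set-valued mappings with nonempty values have definable selections. A bounded definable function of $t>0$ has a limit as $t\downarrow0$.
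\item[(O2)] $\Re^k$ has a finite cylindrical decomposition into $C^2$ cells such that finitely many given definable sets are unions of cells, and finitely many given definable mappings are $C^2$ on each cell of their domains.
\item[(O3)] Definable mappings do not increase dimension. The relative boundary of a definable subset of a definable set $E$ has dimension less than $\dim E$. A definable subset of $\Re^k$ has dimension less than $k$ if and only if it has measure zero. The critical values of a definable $C^1$ mapping into $\Re^k$ form such a set.
\end{itemize}
A statement holds for {\em generic} $s\in\Re^k$ if it holds outside a definable set of dimension less than $k$. Near a generic point, any finitely many definable properties have constant truth values, and any finitely many definable mappings are $C^2$ with constant rank. We use this repeatedly, each time for finitely many objects. The next lemma is a definable form of Egorov's theorem.

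\begin{lemma}\label{le:unif}
Let $O\subset\Re^k$ be open and definable. Let $P(s,\varepsilon,t)$ be a definable property of $s\in O$ and $\varepsilon,t>0$ that is preserved when $\varepsilon$ increases or $t$ decreases. Suppose that for all $s$ and $\varepsilon$ it holds for some $t$. Then a generic point of $O$ has a neighborhood $O'$ such that, for every $\varepsilon$, a single $t$ works for all $s\in O'$.
\end{lemma}
\pf The definable function $\omega(s,t)=\inf(\{1\}\cup\{\varepsilon:P(s,\varepsilon,t)\})$ decreases to $0$ as $t\downarrow0$. Apply (O2) to $\omega$. Over each open cell of $O$, it is continuous on a band $0<t<\tau(s)$, where $\tau$ is positive and continuous, or is $+\infty$. By Dini's theorem, $\omega(\cdot,t)\to0$ uniformly on each closed ball in that cell. \epf

For $z^*\in Z$ and $p\in\Re^N$, define the localized value functions
$$\varphi_\varepsilon(x)=\sup\{f_p(x,y):y\in Y(x)\cap\B_\varepsilon(y^*)\},\qquad\sup\emptyset=-\infty,$$
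and consider the following conditions, where $k=1,2$.
\begin{itemize}
\item[(L)] $y^*$ is a local maximizer of $f_p(x^*,\cdot)$ on $Y(x^*)$.
\item[(U$_k$)] For every $\varepsilon>0$, $\varphi_\varepsilon(x)\ge f_p(z^*)-o(\|x-x^*\|^k)$ as $x\to x^*$ in $\Phi$.
\end{itemize}
We call $z^*$ {\em $\varphi$-stationary} for $p$ if (L) and (U$_1$) hold. Every local minimax point of $f_p$ is $\varphi$-stationary. At a $\varphi$-stationary point, letting $\varepsilon$ tend to zero slowly shows that any $x_s\to x^*$ in $\Phi$ admits {\em responses} $y_s\in Y(x_s)$ with
\begin{equation}\label{resp}
y_s\to y^*,\qquad f_p(x_s,y_s)\ge f_p(z^*)-o(\|x_s-x^*\|).
\end{equation}
At a local minimax point the error term can be omitted.

\begin{definition}
A point $z^*\in Z$ is regular if $f$ is Lipschitz on $Z$ near $z^*$ and $Y$ has the Aubin property relative to $\Phi$ at $z^*$; namely, for some $\ell>0$,
$$\dist(y,Y(x'))\le\ell\|x'-x\|\quad\mbox{for all }(x,y)\in Z\mbox{ near }z^*\mbox{ and }x'\in\Phi\mbox{ near }x^*.$$
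\end{definition}
The regular points form a relatively open subset of $Z$. The Aubin property holds if $Y$ is constant. It also holds for smooth constraints satisfying Robinson's constraint qualification in $y$ \cite[Theorem 2.87]{BS}.

Let $T_A(z)$ denote the contingent cone. If $A$ is definable and $\zeta\in T_A(z)$, then $\dist(\zeta,(A-z)/s)\to0$ as $s\downarrow0$ by (O1). So $A$ contains a definable curve $z+s\zeta+o(s)$. At a regular point, the difference quotient of $f$ along such a curve in $Z$ converges by (O1), and by the Lipschitz property the limit depends only on $\zeta$. We denote it by $f'(z;\zeta)$.

\begin{definition}
A point $z^*\in Z$ is d-stationary for $p$ if it is regular and
\begin{align}
f_p'(z^*;(0,w))&\le0\quad\forall w\in T_{Y(x^*)}(y^*),\label{D1}\\
\sup\{f_p'(z^*;(d,w)):(d,w)\in T_Z(z^*)\}&\ge0\quad\forall d\in T_\Phi(x^*).\label{D2}
\end{align}
It is stationary if it is $\varphi$-stationary or d-stationary.
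\end{definition}
Conditions of the type (\ref{D1})--(\ref{D2}) are the first-order necessary conditions for calm points in \cite{MYYZ,MY}.

\begin{lemma}\label{le:et}
If $z^*$ is $\varphi$-stationary for $p$, then for every $\varepsilon>0$ there is $t>0$ such that
\begin{itemize}
\item[{\rm(A1)}] $f_p(x^*,y)\le f_p(z^*)$ for all $y\in Y(x^*)\cap\B_t(y^*)$;
\item[{\rm(A2)}] each $x\in\Phi\cap\B_t(x^*)$ admits $y\in Y(x)$ with $\|y-y^*\|\le\varepsilon$ and $f_p(x,y)\ge f_p(z^*)-\varepsilon\|x-x^*\|$.
\end{itemize}
If $z^*$ is d-stationary for $p$, then for every $\varepsilon>0$ there is $t>0$ such that
\begin{itemize}
\item[{\rm(B1)}] $f_p(x^*,y)\le f_p(z^*)+\varepsilon\|y-y^*\|$ for all $y\in Y(x^*)\cap\B_t(y^*)$;
\item[{\rm(B2)}] each $x\in\Phi\cap\B_t(x^*)$ admits $y\in Y(x)$ with $\|y-y^*\|\le\|x-x^*\|/t$ and $f_p(x,y)\ge f_p(z^*)-\varepsilon\|x-x^*\|$.
\end{itemize}
\end{lemma}
\pf (A1) and (A2) restate the definition, and (B1) follows from (\ref{D1}) by compactness of the unit sphere. Suppose that (B2) fails for $t=1/k$ at $x_k\ne x^*$, $k=1,2,\ldots$. Put $s_k=\|x_k-x^*\|$ and assume that $(x_k-x^*)/s_k\to d$. By (\ref{D2}) there is $(d,w)\in T_Z(z^*)$ with $f'_p(z^*;(d,w))>-\varepsilon$. The set $Z$ contains points $z^*+s_k(d,w)+o(s_k)$. By the Aubin property, their first components can be taken equal to $x_k$. For large $k$ this contradicts the choice of $x_k$. \epf

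All four properties are preserved when $\varepsilon$ increases or $t$ decreases, so Lemma \ref{le:unif} applies to them.

\begin{lemma}\label{le:env}
Let $s\mapsto(z(s),p(s))$ be a definable $C^1$ mapping on an open set. Suppose that $z(s)$ is stationary for $p(s)$ and that $\vartheta(s)=f_{p(s)}(z(s))$ is $C^1$. Then $\nabla\vartheta(s)=-\J p(s)^Tz(s)$.
\end{lemma}
\pf By continuity we may take $s$ generic. Then all nearby points are $\varphi$-stationary and satisfy (A1) with a common radius $r$, or all are d-stationary and satisfy (B1) uniformly. Let primes denote values at $s'\to s$, and fix a small $\varepsilon>0$. By (A2) or (B2) at $s$, there is $\hat y\in Y(x')$ with
$$f_p(x',\hat y)\ge\vartheta(s)-\varepsilon\|x'-x\|.$$
In the first case $\|\hat y-y\|\le\varepsilon<r/2$, and we apply (A1) at $s'$. In the second case $\|\hat y-y'\|=O(\|s'-s\|)$, and we apply (B1) at $s'$. In both cases
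$$f_{p'}(x',\hat y)\le\vartheta(s')+o(\|s'-s\|).$$
Subtraction gives
$$\vartheta(s')-\vartheta(s)+\langle p'-p,z\rangle\ge-C\varepsilon\|s'-s\|-o(\|s'-s\|),$$
with $C$ independent of $\varepsilon$. Hence $\nabla\vartheta(s)+\J p(s)^Tz(s)$ has a nonnegative inner product with every direction, and so it vanishes. \epf

\begin{proposition}\label{pr:br}
There are finitely many definable $C^2$ mappings $z_j:O_j\to Z$, with open domains $O_j\subset\Re^N$ and disjoint graphs, such that for generic $p$ the stationary points are exactly the points $z_j(p)$ with $p\in O_j$. The functions $\vartheta_j(p)=f_p(z_j(p))$ are $C^2$, and
\begin{equation}\label{grad}
\nabla\vartheta_j(p)=-z_j(p).
\end{equation}
\end{proposition}
\pf The set $\Sigma$ of pairs $(p,z)$ with $z$ stationary for $p$ is definable. Decompose it by (O2) so that $(p,z)\mapsto f(z)$ is $C^2$ on each cell. Parametrize a cell by an open set. Lemma \ref{le:env} and the symmetry of $\nabla^2\vartheta$ give
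$$\langle\partial_iz,\partial_kp\rangle=\langle\partial_kz,\partial_ip\rangle\quad\mbox{for all }i,k.$$
So each tangent space of the cell is orthogonal to its image under the isometry $(\dot p,\dot z)\mapsto(\dot z,-\dot p)$ of $\Re^{2N}$. Therefore $\dim\Sigma\le N$. The cells of $\Sigma$ over the open cells of the $p$-space are thus graphs of $C^2$ mappings. Lemma \ref{le:env} with $s=p$ gives (\ref{grad}). \epf

We call these mappings {\em branches} and omit the index $j$. For generic $p$, the type of stationarity of $z(p')$ is the same for all $p'$ near $p$. By Lemma \ref{le:unif}, there is a neighborhood of $p$ on which the number $t$ of Lemma \ref{le:et} depends only on $\varepsilon$. We say that the estimates hold {\em uniformly along the branch}.

\subsection{Active manifolds}
\begin{definition}
A finite partition of $Z$ into definable $C^2$ submanifolds, on each of which $f$ is $C^2$, is adapted if, for generic $p$, every stationary point is a critical point of the restriction of $f_p$ to the piece containing it.
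\end{definition}

\begin{proposition}\label{pr:ad}
{\rm(i)} An adapted partition exists.

{\rm(ii)} Suppose that all points of $Z$ are regular. A finite partition into definable $C^2$ submanifolds $M$ on which $f$ is $C^2$ is adapted if every vector tangent to ${\rm gph}(f|_M)$ belongs to the Clarke tangent cone of ${\rm gph}\,f$ at the same point.
\end{proposition}
\pf (i) After subdividing the domains and discarding a set of lower dimension, each branch $z_j$ has constant rank $r_j$, so its image has dimension $r_j$. Apply (O2) to $Z$, $f$ and these images. A neighborhood of a generic $p\in O_j$ is mapped into a single cell $M\subset z_j(O_j)$. Since $\dim M\le r_j$, the Jacobian $\J z_j(p)$ maps onto the tangent space of $M$. By (\ref{grad}), $\nabla(f\circ z_j)(p)=\J z_j(p)^Tp$. Hence $z_j(p)$ is critical for $f_p|_M$.

(ii) Suppose that $z^*\in M$ is stationary and that $f_p'(z^*;\zeta)=-\gamma<0$ for some $\zeta=(d,w)\in T_M(z^*)$. Projecting a curve in $M$ gives $x_s=x^*+sd+o(s)\in\Phi$. By (\ref{resp}) or (B2), there are $y_s\in Y(x_s)$ with $y_s\to y^*$ and $f_p(x_s,y_s)\ge f_p(z^*)-\gamma s/2$. In the second case $y_s-y^*=O(s)$. Clarke tangency of $-(\zeta,f'(z^*;\zeta))$, followed by the Aubin property, gives $y_s'=y_s-sw+o(s)\in Y(x^*)$ with
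$$f_p(x^*,y'_s)=f_p(x_s,y_s)+\gamma s+o(s)\ge f_p(z^*)+\gamma s/2+o(s).$$
This contradicts (A1) or (B1). \epf

\begin{remark}
Let $Z$ be locally closed and consist of regular points. Then (ii) applies to the projection of any definable $C^2$ Whitney stratification of ${\rm gph}\,f$. Indeed, as in \cite{BDLS}, Whitney's condition (a) makes all limiting normals orthogonal to the stratum, and the Clarke tangent cone is the polar of the limiting normal cone \cite[Theorem 6.28]{RW}. In this case the partition can be read from the data without solving any minimax problem.
\end{remark}

From now on an adapted partition is fixed. Let $p$ be generic and let $z^*$ be stationary for $p$. We call the piece $M$ containing $z^*$ the {\em active manifold}, and put
$$T=T_M(z^*),\qquad V=\{(d,w)\in T:d=0\},\qquad Q=\mbox{the Hessian of }f_p|_M\mbox{ at }z^*.$$
The symmetric form $Q$ on $T$ is well defined because $z^*$ is a critical point. We write $\ind Q$ for its number of negative eigenvalues, $V^Q$ for the $Q$-orthogonal complement of $V$ in $T$, and $\pi(x,y)=x$.

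\begin{proposition}\label{pr:str}
Let $p$ be generic, let $z(\cdot)=(x(\cdot),y(\cdot))$ be the branch through a stationary point $z^*$, and let $W=\J z(p)$.
\begin{itemize}
\item[{\rm(i)}] There are $\rho_0>0$ and a continuous mapping $\hat p:M\to\Re^N$ with $\hat p(z^*)=p$ such that
$$z(\hat p(z')+\nu)=z'\quad\mbox{for all }z'\in M\mbox{ near }z^*\mbox{ and }\nu\perp T_M(z')\mbox{ with }\|\nu\|\le\rho_0.$$
\item[{\rm(ii)}] $Q$ is nondegenerate, $W$ maps onto $T$, and $Q(W\xi,\zeta)=\langle\xi,\zeta\rangle$ for $\xi\in\Re^N$ and $\zeta\in T$. Moreover, $\pi|_M$ has constant rank near $z^*$.
\item[{\rm(iii)}] $V^Q=\{W(\alpha,0):\alpha\in\Re^n\}$. If $Q$ is negative semidefinite on $V$, then
$$\ind Q=\dim V\iff Q\mbox{ is positive semidefinite on }V^Q\iff\nabla^2_{aa}\vartheta(p)\preceq0.$$
\end{itemize}
\end{proposition}
\pf The pairs $(p',z')$ with $z'$ critical for $f_{p'}|_M$ form a translate of the normal bundle of $M$, which is a $C^1$ manifold of dimension $N$. Since $p$ is generic, the graph of $z(\cdot)$ lies in this manifold near $(p,z^*)$. The graph also has dimension $N$, so the two coincide locally. This proves (i), with $\hat p(z')-p$ the gradient of $f_p|_M$ at $z'$.

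Differentiating the critical point equation in a chart of $M$ gives $Q(W\xi,\zeta)=\langle\xi,\zeta\rangle$. Hence $Q$ is nondegenerate and $W$ is onto $T$. So $z(\cdot)$ is locally a submersion onto $M$. As $x(\cdot)$ has constant rank near $p$, so has $\pi|_M$ near $z^*$.

The linear functionals on $T$ that vanish on $V$ are those of the form $\langle(\alpha,0),\cdot\rangle$. This gives the formula for $V^Q$. By (\ref{grad}),
$$Q(W(\alpha,0),W(\alpha,0))=-\langle\nabla^2_{aa}\vartheta(p)\alpha,\alpha\rangle,$$
which gives the second equivalence. The first is a standard inertia count (cf.\ \cite{Mad}). Write $V_0=V\cap V^Q$, $V=V_0\oplus V_1$ and $V^Q=V_0\oplus V_2$. Then $Q$ is negative definite on $V_1$ and nondegenerate on $V_2$. The $Q$-orthogonal complement of $V_1\oplus V_2$ is nondegenerate, has dimension $2\dim V_0$, and contains $V_0$, on which $Q$ vanishes. Its index is therefore $\dim V_0$. Thus $\ind Q=\dim V+\ind(Q|_{V_2})$. \epf

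By (i) and (ii), the germ of $M$ at $z^*$ is swept out by the branch, so it does not depend on the partition. By the constant rank theorem, the fiber $F=\{y:(x^*,y)\in M\}$ is a $C^2$ manifold near $y^*$, whose tangent space we identify with $V$. We always take $\rho_0$ so small that the parameters in (i) lie where the estimates are uniform along the branch.

\begin{lemma}\label{le:sharp}
Let $p$ be generic and let $z^*$ be stationary. There is $\rho>0$ such that, for $y\in Y(x^*)$ near $y^*$ and its nearest point $\bar y$ in $F$,
$$f_p(x^*,y)\le f_p(x^*,\bar y)-\rho\|y-\bar y\|.$$
\end{lemma}
\pf Let $y\ne\bar y$, $e=(y-\bar y)/\|y-\bar y\|$ and $\bar z=(x^*,\bar y)$. The vector $(0,e)$ is orthogonal to the kernel of $\pi$ on $T_M(\bar z)$. Hence $(\alpha,e)\perp T_M(\bar z)$ for some $\alpha$. Since $\pi|_M$ has constant rank, we can take $\|(\alpha,e)\|\le C$ with $C$ independent of $y$. Put $\beta=\rho_0/C$ and $p'=\hat p(\bar z)-\beta(\alpha,e)$. Then $z(p')=\bar z$, and $b'-b=-\beta e+o(1)$ as $y\to y^*$. By (A1) or (B1), uniformly along the branch,
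$$f_p(x^*,y)-f_p(\bar z)=f_{p'}(x^*,y)-f_{p'}(\bar z)+\langle b'-b,y-\bar y\rangle\le(o(1)-\beta)\|y-\bar y\|.$$
Take $\rho=\beta/2$. \epf

A response to $x$ may be much farther from $y^*$ than $\|x-x^*\|$. At a regular point, however, it lies within $O(\|x-x^*\|)$ of some point of $F$, and that point is stationary for a nearby parameter. This is the reason for the next result.

\begin{proposition}\label{pr:calm}
For generic $p$, every regular $\varphi$-stationary point is d-stationary.
\end{proposition}
\pf Condition (\ref{D1}) follows from (L). Suppose that, on an open set of parameters, a branch is regular and $\varphi$-stationary but violates (\ref{D2}). Select definably $d(p)\in T_\Phi(x(p))$ and $\gamma(p)>0$ so that the supremum in (\ref{D2}) is at most $-2\gamma(p)$. Consider the following property.
\begin{quote}
$P(p,\varepsilon,t)$: for each $s\in(0,t)$ there is $\xi\in\Phi$ with $\|\xi-x(p)-sd(p)\|\le\varepsilon s$ such that $f_p(\xi,y)\le\vartheta(p)-\gamma(p)s$ for all $y\in Y(\xi)\cap\B_{s/\varepsilon}(y(p))$.
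\end{quote}
For all $p$ and $\varepsilon$ it holds for some $t$. To see this, take a curve $\xi=x(p)+sd(p)+o(s)$ in $\Phi$. A sequence of violations would have a limiting direction $(d(p),w)\in T_Z(z(p))$ with derivative at least $-\gamma(p)$, which is impossible. Now fix a generic $p$, so that $d(\cdot)$ and $\gamma(\cdot)$ are continuous at $p$ and the conclusion of Lemma \ref{le:unif} holds for $P$. Let $z^*=z(p)$.

Take $x_s=x^*+sd(p)+o(s)\in\Phi$ and responses $y_s$ as in (\ref{resp}). By regularity, there is $\tilde y_s=y_s+O(s)\in Y(x^*)$ with $f_p(x^*,\tilde y_s)\ge f_p(z^*)-O(s)$. Let $\bar y_s$ be its nearest point in $F$ and let $\bar z_s=(x^*,\bar y_s)$. By (L), $f_p(\bar z_s)\le f_p(z^*)$. Lemma \ref{le:sharp} therefore gives
\begin{equation}\label{near}
\|y_s-\bar y_s\|=O(s),\qquad f_p(x_s,y_s)-f_p(\bar z_s)\ge-o(s).
\end{equation}
Put $p_s=\hat p(\bar z_s)$. Then $p_s\to p$ and $z(p_s)=\bar z_s$. Apply $P$ at $p_s$ with tolerances $\varepsilon_s$ tending to zero slowly. The resulting points $\xi_s\in\Phi$ satisfy $\xi_s=x_s+o(s)$. By the Aubin property there is $y_s'=y_s+o(s)\in Y(\xi_s)$, and $\|y'_s-\bar y_s\|\le s/\varepsilon_s$ for small $s$. Using (\ref{near}), we obtain
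$$-\gamma(p_s)s\ge f_{p_s}(\xi_s,y'_s)-f_{p_s}(\bar z_s)=f_p(x_s,y_s)-f_p(\bar z_s)+o(s)\ge-o(s).$$
This contradicts $\gamma(p_s)\to\gamma(p)>0$. \epf

\section{Optimality Conditions}
We begin with arbitrary definable data.

\begin{theorem}\label{th:1}
(Necessary and Sufficient Conditions without Regularity) For generic $p$, the number of local minimax points of $f_p$ is bounded by a constant independent of $p$. Each of them lies on a $C^2$ branch of local minimax points defined near $p$. For $z^*\in Z$, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] $z^*$ is a local minimax point of $f_p$.
\item[{\rm(ii)}] Conditions {\rm(L)} and {\rm(U$_2$)} hold.
\item[{\rm(iii)}] Conditions {\rm(L)} and {\rm(U$_1$)} hold, and $\ind Q=\dim V$.
\item[{\rm(iv)}] Condition {\rm(L)} holds, and there is $\gamma>0$ such that, for every $\varepsilon>0$,
$$\varphi_\varepsilon(x)\ge f_p(z^*)+\gamma\|x-x^*\|^2\quad\mbox{for all }x\in\Phi\mbox{ sufficiently close to }x^*.$$
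\end{itemize}
\end{theorem}
\pf The first two assertions follow from Proposition \ref{pr:br}, since being a local minimax point is a definable property. The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate.

(ii)$\Rightarrow$(iii). The point $z^*$ is $\varphi$-stationary. By (L), applied on $F$, the form $Q$ is negative semidefinite on $V$. Let $r$ be a common radius in (A1) along the branch. Fix $\alpha\in\Re^n$ and let $z_s=(x_s,y_s)=z(a+s\alpha,b)$. Changing $a$ does not change the follower's problem. Hence, for small $s$, the point $y_s$ maximizes $f_p(x_s,\cdot)$ on $Y(x_s)\cap\B_{r/2}(y^*)$. With $\zeta=W(\alpha,0)$, this gives
$$\varphi_{r/2}(x_s)=f_p(z_s)=f_p(z^*)+\tfrac12s^2Q(\zeta,\zeta)+o(s^2).$$
By (U$_2$), $Q(\zeta,\zeta)\ge0$. Proposition \ref{pr:str}(iii) now gives $\ind Q=\dim V$.

(iii)$\Rightarrow$(iv). Again $Q$ is negative semidefinite on $V$, so $\nabla^2_{aa}\vartheta(p)\preceq0$. Since $p$ is generic, the same holds near $p$. Let $\ell\ge1$ be a Lipschitz constant of $z(\cdot)$ near $p$. Given $\varepsilon$, choose $0<\rho\le\varepsilon/(\ell+1)$ so small that these two properties and the uniformity of (A2) hold on $\B_\rho(p)$. For $x\in\Phi$ near $x^*$, let $\alpha$ maximize the concave function
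$$\Theta(\alpha')=\vartheta(a+\alpha',b)-\vartheta(p)+\langle\alpha',x\rangle\quad\mbox{over }\|\alpha'\|\le\rho.$$
Put $p'=(a+\alpha,b)$ and $(x',y')=z(p')$. By (\ref{grad}), $\nabla\Theta(0)=x-x^*$ and $\nabla\Theta(\alpha)=x-x'$. Optimality of $\alpha$, concavity and $\Theta(0)=0$ give
\begin{equation}\label{theta}
\rho\|x-x'\|=\langle\nabla\Theta(\alpha),\alpha\rangle\le\Theta(\alpha)\le\langle\nabla\Theta(0),\alpha\rangle\le\rho\|x-x^*\|.
\end{equation}
In particular $\|x-x'\|\le\|x-x^*\|$. So, for $x$ close to $x^*$, (A2) applies at $p'$ with tolerance $\rho/2$. It provides $y\in Y(x)$ with $\|y-y^*\|\le\rho/2+\ell\rho\le\varepsilon$ and
\begin{align*}
f_p(x,y)=f_{p'}(x,y)+\langle\alpha,x\rangle&\ge\vartheta(p)+\Theta(\alpha)-\tfrac{\rho}{2}\|x-x'\|\\
&\ge f_p(z^*)+\tfrac12\Theta(\alpha),
\end{align*}
where the last step uses (\ref{theta}). Finally, $\nabla\Theta$ is $\ell$-Lipschitz, so
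$$\Theta(\alpha)\ge\Theta\big((x-x^*)/\ell\big)\ge\|x-x^*\|^2/(2\ell)\quad\mbox{if }\|x-x^*\|\le\ell\rho.$$
Thus (iv) holds with $\gamma=1/(4\ell)$. \epf

At regular points, neither the value functions nor condition (L) need to be examined.

\begin{theorem}\label{th:2}
(Necessary and Sufficient Conditions for Lipschitz Problems) For generic $p$ and every regular point $z^*\in Z$, the following are equivalent.
\begin{itemize}
\item[{\rm(i)}] $z^*$ is a local minimax point of $f_p$.
\item[{\rm(ii)}] The first-order conditions (\ref{D1}) and (\ref{D2}) hold, $Q$ is negative semidefinite on $V$, and $\ind Q=\dim V$.
\item[{\rm(iii)}] Condition {\rm(L)} holds, and there are $\kappa,\gamma>0$ such that each $x\in\Phi$ near $x^*$ admits $y\in Y(x)$ with
$$\|y-y^*\|\le\kappa\|x-x^*\|,\qquad f_p(x,y)\ge f_p(z^*)+\gamma\|x-x^*\|^2.$$
\end{itemize}
In particular, every regular local minimax point of $f_p$ is calm.
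\end{theorem}
\pf The implication (iii)$\Rightarrow$(i) is immediate, and (i)$\Rightarrow$(ii) follows from Proposition \ref{pr:calm}, Theorem \ref{th:1} and (L). Assume (ii).

We first prove (L). By Lemma \ref{le:sharp}, it suffices to show that $y^*$ is a local maximizer of $\psi=f_p(x^*,\cdot)|_F$. The Hessian of $\psi$ at $y^*$ is $Q|_V$, and its kernel is $V_0=V\cap V^Q$. Since $p$ is generic, the mapping $p'\mapsto(x(p'),b')$ has constant rank near $p$. Its level set $A$ through $p$ is therefore a $C^2$ manifold with tangent space $\{(\alpha,0):W(\alpha,0)\in V\}$. By Proposition \ref{pr:str}(iii), $W$ maps this space onto $V_0$. For $p'\in A$, the point $y(p')$ is critical for $\psi$, because $x(p')=x^*$ and $b'=b$. Restrict $y(\cdot)$ to a small submanifold of $A$ whose tangent space is mapped bijectively onto $V_0$. Its image is a connected $C^2$ manifold $F_0\subset F$ of critical points of $\psi$, with tangent space $V_0$ at $y^*$. The function $\psi$ is constant on $F_0$. In coordinates on $F$ that straighten $F_0$, its Hessian in the transversal variables is negative definite near $y^*$. Taylor's formula in these variables gives $\psi\le\psi(y^*)$ near $y^*$.

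We next construct the responses. By constant rank, $\pi$ maps a neighborhood of $z^*$ in $M$ onto a $C^2$ manifold $X$ of dimension $\dim T-\dim V$. Since $Q$ is nondegenerate of index $\dim V$, it is positive definite on a subspace $T_+$ of that dimension, and $T_+\cap V=\{0\}$. A submanifold of $M$ tangent to $T_+$ is therefore locally the image of a $C^2$ section $\chi:X\to M$ of $\pi$, with $\chi(x^*)=z^*$. For some $\gamma_1>0$,
\begin{equation}\label{sec}
f_p(\chi(x'))\ge f_p(z^*)+\gamma_1\|x'-x^*\|^2\quad\mbox{for }x'\in X\mbox{ near }x^*.
\end{equation}
For $x\in\Phi$ near $x^*$, let $x'$ be its nearest point in $X$ and let $z'=(x',y')=\chi(x')$. Put $e=(x-x')/\|x-x'\|$, with $e=0$ if $x=x'$. Then $(e,0)\perp T_M(z')$, so $z(p')=z'$ for $p'=\hat p(z')+\rho_0(e,0)$. Apply (B2) at $p'$ with tolerance $\rho_0/2$. For a constant $t$, we obtain $y\in Y(x)$ with $\|y-y'\|\le\|x-x'\|/t$ and
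\begin{align*}
f_p(x,y)-f_p(z')&=f_{p'}(x,y)-f_{p'}(z')+\langle p'-p,(x,y)-z'\rangle\\
&\ge(-\rho_0/2+\rho_0-o(1))\|x-x'\|.
\end{align*}
Adding (\ref{sec}) gives the quadratic growth in (iii). The bound on $\|y-y^*\|$ follows because $\chi$ is Lipschitz and $\|x-x'\|\le\|x-x^*\|$. \epf

We now show that, for smooth data, regularity is itself a consequence of optimality. Let $f$, $h:\Re^N\to\Re^{m_1}$ and $g:\Re^N\to\Re^{m_2}$ be definable and $C^2$ on $\Re^N$. Let $K\subset\Re^{m_2}$ be a definable closed convex set with nonempty interior, such as an orthant, a second-order cone or a semidefinite cone. The set $\Phi$ remains an arbitrary definable set. For $q=(q_1,q_2)\in\Re^l$, $l=m_1+m_2$, put
\begin{equation}\label{Yq}
Y_q(x)=\{y:c(x,y)-q\in D\},\qquad c=(h,g),\quad D=\{0\}\times K.
\end{equation}
We impose one condition, which concerns only the equalities.
\begin{itemize}
\item[(R)] $\J_yh(x^*,\cdot)$ has constant rank near $y^*$.
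\end{itemize}
It holds if there are no equalities, if $h$ is affine in $y$, or if $\J_yh(z^*)$ has full row rank.

\begin{theorem}\label{th:3}
(Lower-level Regularity as a Necessary Condition) For generic $(p,q)$, let $z^*$ be any local minimax point of $f_p$ for the constraints (\ref{Yq}) that satisfies {\rm(R)}. Put $k^*=c(z^*)-q$. Then the lower-level problem is nondegenerate at $y^*$; namely,
\begin{equation}\label{nd}
\J_yc(z^*)\Re^m+{\rm lin}\,T_D(k^*)=\Re^l,
\end{equation}
where ${\rm lin}$ denotes the lineality space. Its multiplier lies in the relative interior of the normal cone $N_D(k^*)$. Moreover, $z^*$ is regular and calm.
\end{theorem}
\pf Partition $\Phi$ and $D$ into $C^2$ cells. For cells $X\subset\Phi$ and $S\subset D$, the manifold
$$E=\{(z,k,\sigma,\nu):z\in X\times\Re^m,\ k\in S,\ \sigma\perp T_S(k),\ \nu\perp T_X(x)\}$$
has dimension $N+l$. Define
$$\Psi:E\to\Re^{N+l},\qquad\Psi(z,k,\sigma,\nu)=\big(\nabla f(z)-\J c(z)^T\sigma-(\nu,0),\ c(z)-k\big).$$
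By (O3), a generic $(p,q)$ has the following properties for all pairs $X,S$.
\begin{itemize}
\item[(G1)] $q$ is a regular value of $(z,k)\mapsto c(z)-k$ on $X\times\Re^m\times S$.
\item[(G2)] Near each point of $\Psi^{-1}(p,q)$, both the truth value of $\sigma\in N_D(k)$ and the dimension of $\J_yc(z)\Re^m+T_S(k)$ are constant on $E$.
\end{itemize}
Let $x^*\in X$, $k^*\in S$ and $\Lambda=T_X(x^*)\times\Re^m$. Jacobians without arguments are evaluated at $z^*$. By (G1) and the inclusion $S\subset D$,
\begin{equation}\label{tr}
\J c\,\Lambda+T_S(k^*)=\Re^l,\qquad T_S(k^*)\subset{\rm lin}\,T_D(k^*).
\end{equation}
For each direction $d\in T_X(x^*)$ chosen below, we take $x_s=x^*+sd+o(s)\in X$ and responses $y_s\to y^*$ with $f_p(x_s,y_s)\ge f_p(z^*)$.

{\em Step 1: $\J_yh$ has full row rank.} Suppose that $\omega^T\J_yh=0$ with $\omega\ne0$. By (\ref{tr}) we can choose $d$ with $\omega^T\J_xh\,d=1$. We have $h(x^*,y_s)=q_1+O(s)$. By (R) and the constant rank theorem, there is $\bar y_s=y_s+O(s)$ with $h(x^*,\bar y_s)=q_1$. Then
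$$0=\omega^T\big(h(x_s,y_s)-h(x^*,\bar y_s)\big)=s+o(s),$$
a contradiction.

{\em Step 2: multipliers exist.} This step is a local form of the Fritz John condition of \cite{JRS}. Suppose that some $\zeta=(d,w)\in\Lambda$ satisfies $-\J c\,\zeta\in T_D(k^*)$ and $\langle\nabla f_p(z^*),\zeta\rangle<0$. By (\ref{tr}), we may perturb $\zeta$ so that, in addition, $-\J g\,\zeta$ is interior to the tangent cone of $K$ at $g(z^*)-q_2$. Since $\J h\,\zeta=0$, we have $h(x^*,y_s-sw)=q_1+o(s)$. Step 1 then gives $y'_s=y_s-sw+o(s)$ with $h(x^*,y'_s)=q_1$. Now $(x^*,y'_s)=(x_s,y_s)-s\zeta+o(s)$. For small $s$, convexity of $K$ and the choice of $\zeta$ give
$$g(x^*,y'_s)-q_2=\big(g(x_s,y_s)-q_2\big)-s\J g\,\zeta+o(s)\in K,$$
and also $f_p(x^*,y'_s)>f_p(x_s,y_s)\ge f_p(z^*)$. This contradicts (L). So no such $\zeta$ exists. By conic duality, which is valid under (\ref{tr}),
\begin{equation}\label{mult}
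\nabla f_p(z^*)=\J c^T\sigma+(\nu,0)\quad\mbox{for some }\sigma\in N_D(k^*),\ \nu\perp T_X(x^*).
\end{equation}
Thus $(z^*,k^*,\sigma,\nu)\in\Psi^{-1}(p,q)$.

{\em Step 3: strict complementarity.} By (G2), every vector near $\sigma$ that is normal to $S$ at a point near $k^*$ is also normal to $D$ there. As $N_D(k^*)\subset T_S(k^*)^\perp$, it follows that $\sigma\in{\rm ri}\,N_D(k^*)$. Let $k\in D\setminus S$ be near $k^*$, with nearest point $\bar k$ in $S$. Project $\sigma$ onto $T_S(\bar k)^\perp$ and add $\rho(k-\bar k)/\|k-\bar k\|$, where $\rho>0$ is small and fixed. The result lies in $N_D(\bar k)$. Hence
\begin{equation}\label{Ksharp}
\langle\sigma,k-\bar k\rangle\le-\rho\|k-\bar k\|.
\end{equation}

{\em Step 4: nondegeneracy.} By (\ref{tr}), $M'=\{z\in X\times\Re^m:c(z)-q\in S\}$ is a manifold near $z^*$. The kernel of $\pi$ on its tangent space at $z$ is $\{w:\J_yc(z)w\in T_S(c(z)-q)\}$, which has constant dimension by (G2). So $F'=\{y:c(x^*,y)-q\in S\}$ is a manifold near $y^*$, with tangent space $\{w:\J_yc\,w\in T_S(k^*)\}$ at $y^*$. It follows that
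\begin{equation}\label{eb}
\dist(y,F')=O\big(\dist(c(x^*,y)-q,S)\big)\quad\mbox{near }y^*,
\end{equation}
since otherwise a limit of unit normals to $F'$ would be tangent to $F'$.

Suppose that $\omega\ne0$ is orthogonal to $\J_yc\,\Re^m+T_S(k^*)$. By (\ref{tr}) we can choose $d$ with $\omega^T\J_xc\,d=1$. Let $k_s=c(x_s,y_s)-q\in D$, let $\bar k_s$ be its nearest point in $S$, and put $\delta_s=\|k_s-\bar k_s\|$. By (\ref{eb}), there is $\bar y_s\in F'$ such that $\Delta_s=(x_s,y_s)-(x^*,\bar y_s)$ is $O(s+\delta_s)$. The points $\bar k_s$ and $c(x^*,\bar y_s)-q$ lie in $S$, tend to $k^*$, and differ by $O(s+\delta_s)$. Therefore
$$\J c\,\Delta_s\in k_s-\bar k_s+T_S(k^*)+o(s+\delta_s).$$
Multiplying by $\omega$ gives $s=\langle\omega,k_s-\bar k_s\rangle+o(s+\delta_s)$, so $s=O(\delta_s)$. Multiplying by $\sigma$ and using (\ref{mult}) and (\ref{Ksharp}) gives
$$f_p(x_s,y_s)-f_p(x^*,\bar y_s)=\langle\sigma,k_s-\bar k_s\rangle+o(\delta_s)<0.$$
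But $\bar y_s\in Y_q(x^*)$, so $f_p(x^*,\bar y_s)\le f_p(z^*)\le f_p(x_s,y_s)$. This contradiction proves (\ref{nd}).

Condition (\ref{nd}) implies Robinson's constraint qualification, so $z^*$ is regular. Finally, the pairs $(p,q)$ for which some regular local minimax point is not calm form a definable set. It has measure zero by Theorem \ref{th:2} and Fubini's theorem. \epf

We return to (\ref{NLP}), with definable $C^2$ functions and the perturbed constraints
\begin{equation}\label{NLPq}
h(x,y)=q_1,\qquad g(x,y)\le q_2,\qquad H(x)=q_3,\qquad G(x)\le q_4.
\end{equation}
At a feasible point, let $I$ and $J$ index the active components of $g$ and $G$.

\begin{corollary}\label{co:1}
For generic $(p,q)$, a feasible point $z^*$ of (\ref{NLPq}) satisfying {\rm(R)} is a local minimax point of $f_p$ if and only if the following three conditions hold.
\begin{itemize}
\item[{\rm(a)}] $\J_y(h,g_I)(z^*)$ has full row rank.
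\item[{\rm(b)}] There are $\mu$, $u$, $\lambda_I\ge0$ and $v_J\ge0$ such that $\nabla L(z^*)=0$, where
$$L=f_p+\mu^Th-\lambda_I^Tg_I+u^TH+v_J^TG_J.$$
\item[{\rm(c)}] The restriction of $\nabla^2L(z^*)$ to
$$T=\{(d,w):\J(h,g_I)(z^*)(d,w)=0,\ \J(H,G_J)(x^*)d=0\}$$
has exactly $m-m_1-|I|$ negative eigenvalues, and it is negative semidefinite on $V=\{(d,w)\in T:d=0\}$.
\end{itemize}
In this case LICQ and strict complementarity hold at both levels, and so does Theorem \ref{th:2}{\rm(iii)}.
\end{corollary}
\pf The assertion is a definable property of $(p,q)$. By Fubini's theorem, we may fix a generic $q$ and then take $p$ generic. By Sard's theorem, LICQ holds throughout $\Phi$. By Theorem \ref{th:3} with $K=\Re^{m_2}_-$, condition (a) is necessary. We may therefore replace $Z$ by its relatively open subset on which (a) holds, since this changes no local notion.

All points of this subset are regular, and the gradients of all active constraints are linearly independent there. So the contingent and Clarke tangent cones equal the linearized cones. By Proposition \ref{pr:ad}(ii), the partition by active index sets is adapted. By Farkas' lemma, (\ref{D1}) means that $\nabla_y{\cal L}(z^*)=0$ for some $\mu$ and $\lambda_I\ge0$, where ${\cal L}=f_p+\mu^Th-\lambda_I^Tg_I$. In that case, for $(d,w)\in T_Z(z^*)$,
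$$f'_p(z^*;(d,w))=\nabla_x{\cal L}(z^*)^Td+\lambda_I^T\J g_I(z^*)(d,w)\le\nabla_x{\cal L}(z^*)^Td.$$
By (a), equality is attained for each $d\in T_\Phi(x^*)$. Applying Farkas' lemma again shows that d-stationarity is equivalent to (b). Also $Q=\nabla^2L(z^*)|_T$ and $\dim V=m-m_1-|I|$. Theorem \ref{th:2} now gives the equivalence and the growth property.

By Proposition \ref{pr:str}(i), $z^*$ remains d-stationary when any small combination of the active gradients is added to $p$. The multipliers are unique and remain nonnegative, so $\lambda_I>0$ and $v_J>0$. \epf

One more scalar parameter makes the sufficient conditions of \cite{DZ} necessary.

\begin{corollary}\label{co:2}
Replace $f$ by $f-\tau\|y\|^2/2$. For generic $(\tau,p,q)$, every local minimax point of $f_p$ subject to (\ref{NLPq}) that satisfies {\rm(R)} also satisfies the Jacobian uniqueness conditions. Moreover, $x^*$ satisfies the second-order sufficient condition for minimizing the resulting local value function over $\Phi$.
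\end{corollary}
\pf Corollary \ref{co:1} applies for each $\tau$. Fix $I$ and $J$. Condition (b) and the active constraints define a mapping from $(\tau,z,\mu,\lambda_I,u,v_J)$ to $\tau$, $p$ and the active components of $q$. The two spaces have equal dimension. For fixed $z$ and multipliers, $\nabla^2_{yy}L$ is degenerate on $\ker\J_y(h,g_I)(z)$ for only finitely many $\tau$. By (O3), generic parameters avoid the image of these degenerate arguments. So $Q$ is negative definite on $V$, which completes the Jacobian uniqueness conditions. The local value function is then $C^2$ and coincides near $x^*$ with $\varphi_\varepsilon$ for small $\varepsilon$. It has quadratic growth on $\Phi$ by Corollary \ref{co:1}. Under LICQ this is equivalent to the second-order sufficient condition \cite{BS}. \epf

\begin{remark}
Consider an unconstrained problem with a definable $C^2$ objective. Positive semidefiniteness of $Q$ on $V^Q$ is then the restricted Schur complement condition of \cite{CKK}; see also \cite{ZPY}. Thus, for generic $p$, the necessary conditions of \cite{CKK} need no calmness assumption and are also sufficient. For bounded Hessians, the method of \cite{HS} converges almost surely to a local minimax point from any noncritical start, provided that all critical points are nondegenerate and a calm local minimax point exists. For generic $p$, these hypotheses reduce to the existence of a local minimax point.
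\end{remark}

\begin{remark}\label{re:ex}
The hypotheses cannot simply be dropped.
\begin{itemize}
\item[{\rm(i)}] {\rm Condition (R).} Identify $\Re^2$ with $\mathbb C$, and let $f=0$, $\Phi=\mathbb C$ and $h(x,y)=y^3-x$. Let $b\ne0$ and $z^*=(-q,0)$. Then $Y_q(x^*)=\{0\}$. One of the three cube roots $y$ of $x-x^*$ satisfies $-\langle b,y\rangle\ge\|b\|\|y\|/2$, while $|\langle a,x-x^*\rangle|\le\|a\|\|y\|^3$. So $z^*$ is a local minimax point for all $a$, all $q$ and all $b\ne0$. It is not calm and has no multiplier. Theorem \ref{th:1} covers this point, with $M=\{z^*\}$.
\item[{\rm(ii)}] {\rm Genericity.} It cannot be replaced by nonsingularity of the Hessian. For $f=xy+y^4$, the origin passes the test of Theorem \ref{th:2}{\rm(ii)} but violates {\rm(L)}. For $f=x_1y+x_2y^3-x_2^2$, the origin has $\ind Q=2>\dim V$. It is nevertheless a local minimax point, because $\max_{|y|\le\varepsilon}(x_1y+x_2y^3)$ is a norm of $x$.
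\item[{\rm(iii)}] {\rm Definability.} In contrast to \cite{SR}, it cannot be replaced by smoothness. Let $f=xy+\psi(y)$, where $\psi\in C^\infty$ and $\psi''\ge0$ vanishes exactly on a Cantor set $C$ of positive measure. For $a\in C$ and any $b$, the critical point $(b-\psi'(a),a)$ of $f_p$ passes the test. It violates {\rm(L)}, because $\psi$ is strictly convex.
\end{itemize}
\end{remark}

\section{Some Concluding Remarks}
We have characterized the local minimax points of almost all linear perturbations of a definable constrained minimax problem; see Theorems \ref{th:1}--\ref{th:3}. For smooth problems satisfying (R), the usual assumptions of calmness, lower-level LICQ and strict complementarity follow generically from optimality. Definiteness of the lower-level Hessian does not, and an index condition takes its place. The results do not assert that a local minimax point exists, and the exceptional set may contain a prescribed parameter such as $p=0$.

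Two questions remain. We do not know whether local minimax points without multipliers, as in Remark \ref{re:ex}(i), can survive all small smooth perturbations of the equality constraints. It would also be useful to design algorithms for nonsmooth problems that identify the active manifold and converge only to points passing the test of Theorem \ref{th:2}.

\end{document}
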